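# Exact Egalitarian Aggregation of Lexicographic Preferences Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huelsman and Truszczyński aggregate preferences over a combinatorial domain by maximizing the number of sampled comparisons satisfied for the worst-off agent, and they show that this problem is NP-complete. We study the objective that the samples stand in for, in which every comparison counts. For agents with lexicographic preference models, deciding whether a given welfare can be reached is NEXP-complete. Eight agents suffice if one attribute may have many values, and Kemeny aggregation is then NEXP-complete as well. For egalitarian aggregation, a larger fixed number of agents suffices when all $n$ attributes are binary. In that setting the problem unconditionally requires nondeterministic time exponential in $n$. Moreover, unless PSPACE = NEXP, no language with a polynomial-space dominance test can always express an optimal consensus in polynomial size. These bounds concern exact optima. For a fixed number of agents and binary attributes, the optimal proportion of satisfied comparisons can be approached within any fixed additive error in polynomial time.

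## 1 INTRODUCTION

A committee maintains a ranking of the laptop configurations that its department may buy. Each member has a checklist. One looks first at weight, then at battery life, and so on, while another starts with the screen. To compare two laptops, a member finds the first item on the checklist where they differ. The committee wants a ranking that agrees as often as possible with its least satisfied member.

Such checklists are called lexicographic preference models (LPMs), and they are among the simplest ways to order a combinatorial domain. Over binary attributes, an LPM is just a permutation of the attributes and a preferred value for each. One might expect a committee of bounded size to have an optimal consensus that is also simple to describe.

Huelsman and Truszczyński [5] ask for rules that combine concise individual preferences into a concise group preference. They sample comparisons from each agent and search for a formula that maximizes egalitarian welfare on the samples. They prove that the sampled problem is NP-complete. In their experiments, whose basic setting has five LPM agents, welfare drops by about 0.2 on held-out comparisons. A natural improvement would be to dispense with sampling and optimize against the agents' models directly.

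We show how far this improvement can go.

- Exact egalitarian aggregation of eight LPMs is NEXP-complete, even when all attributes but one are binary. The same holds for Kemeny aggregation (Theorem 1).
- For some fixed, very large number of LPMs, exact egalitarian aggregation is NEXP-complete over binary attributes. For some $c>0$, no algorithm solves it in time $O(2^{cn})$ on $n$ attributes, even nondeterministically (Theorem 2). This uses no complexity assumption.
- In the latter setting, optimal consensus orders do not always have polynomial-size descriptions, unless PSPACE = NEXP. This holds for every language in which dominance can be tested in polynomial space (Proposition 7).

Problems often become NEXP-complete when their input is described by a circuit [16]. That general principle does not apply here, since an LPM cannot evaluate a circuit or even make one preference conditional on another attribute. Our reductions force the *consensus* to contain both a computation and the addressing system for that computation.

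Section 2 gives definitions. Section 3 proves the result for eight agents, and Section 4 treats binary attributes. Section 5 draws the consequence for concise representations and shows that a fixed error removes the difficulty in the binary setting. Section 6 discusses related works, and Section 7 concludes.

## 2 BACKGROUND

A *combinatorial domain* $\Omega$ is a product of finite, explicitly listed attribute domains. An *LPM* $\pi$ consists of an importance order on the attributes and a linear order on the values of each attribute. We have $\alpha\succ_\pi\beta$ if $\alpha$ has the better value on the most important attribute where the two alternatives differ.

A *ranking preference formula* (RPF) is a list of Boolean formulas that ranks an alternative by the first formula it satisfies [5]. Every total preorder on $\Omega$ is given by some RPF, possibly a very large one.

For a total preorder $O$, let $\mathrm{sat}_\pi(O)$ be the number of pairs with both $\alpha\succ_\pi\beta$ and $\alpha\succ_O\beta$.

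**Problem 1 (EGAL$_l$).** *Given LPMs $\pi_1,\dots,\pi_l$ and an integer $k$ in binary, decide whether some $O$ has $\mathrm{sat}_{\pi_a}(O)\ge k$ for every $a$.*

**Problem 2 (KEMENY$_l$).** *Given the same input, decide whether some $O$ has $\sum_a\mathrm{sat}_{\pi_a}(O)\ge k$.*

Problem 1 is the problem LRPF of [5] when each agent contributes all of its comparisons, given implicitly by its model. Breaking ties never lowers $\mathrm{sat}_\pi$. We therefore take "order" to mean "linear order".

A *margin* is an antisymmetric function $M:\Omega^2\to\mathbb Z$. Its *score* under an order $O$ is
$$\langle M,O\rangle=\sum_{\alpha\succ_O\beta}M(\alpha,\beta).$$
The margin of an agent $\pi$ equals $1$ on pairs with $\alpha\succ_\pi\beta$. Its score is $2\,\mathrm{sat}_\pi(O)-\binom{|\Omega|}{2}$, so thresholds may be stated in terms of scores. The margin of a group is the sum of its members' margins.

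For a directed multigraph $G$ on $\Omega$ with $|G|$ arcs, let $M_G(\alpha,\beta)$ be the number of arcs $\alpha\to\beta$ minus the number of arcs $\beta\to\alpha$. Let $\mathrm{back}(G,O)$ count the arcs $\alpha\to\beta$ with $\beta\succ_O\alpha$. Then
$$\langle M_G,O\rangle=|G|-2\,\mathrm{back}(G,O).\tag{1}$$

A *couple* is a pair of LPMs with the same importance order. An attribute is *silent* in a couple if the two members order its values oppositely. The couple's margin vanishes on every pair whose most important difference is at a silent attribute.

Finally, a *system* is a list of LPMs divided into groups of equal size, with an integer *target* for each group. It is *satisfiable* if some order gives every group a score at least its target. It is *satisfiable on average* if some probability distribution over orders does so in expectation.

## 3 COMPLEXITY

We begin with two conversions. The first is a counting form of Karp's reduction from vertex cover to feedback arc set [7].

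Let $H$ be a loopless multigraph on $V$, and let $e_H(I)$ count its edges inside $I\subseteq V$. Write $v^0,v^1$ for the two copies of $v$ in $V\times\{0,1\}$. The digraph $\vec H$ has arcs $u^0\to v^1$ and $v^0\to u^1$ for every edge $uv$. An order $O$ on $V\times\{0,1\}$ selects the set
$$I(O)=\{v: v^1\succ_O v^0\}.$$

**Proposition 1.** *Every order $O$ has $\mathrm{back}(\vec H,O)\ge e_H(I(O))$. For every $I\subseteq V$ there is an order with $I(O)=I$ that attains equality for all $H$ simultaneously.*

*Proof.* If an edge $uv$ lies inside $I(O)$ and both of its arcs point forward, then $u^1\succ u^0\succ v^1\succ v^0\succ u^1$. This is impossible, which proves the inequality.

Given $I$, first list all $v^0$ with $v\notin I$. Next list the consecutive pairs $v^1,v^0$ with $v\in I$, and finally all $v^1$ with $v\notin I$. An edge inside $I$ contributes exactly one backward arc, and any other edge contributes none. □

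The second conversion lets the members of a group share their total score.

**Proposition 2.** *Suppose that a system has $l$ agents, that its group size $s\ge4$ is a power of two, and that all its targets are equal. In polynomial time, by adding fewer than $2l$ binary attributes, one can construct an instance of EGAL$_l$ with the following properties. If the system is satisfiable, the answer is yes. If the answer is yes, the system is satisfiable on average.*

*Proof.* Let $b$ be the common target and $T=|\Omega|$. Individual scores have absolute value less than $T^2/2$, so we may assume $|b|\le sT^2/2$.

Choose a leader in each group. For each nonleader $a$, choose a vector $p^a\in\{\pm1\}^l$ that sums to zero on every group, equals $+1$ at $a$, and equals $-1$ at the leader of $a$. Obtain $r^a$ by exchanging these two entries. Introduce a binary attribute for each of these vectors, where the entry $+1$ means that the agent prefers the value 1.

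Call the new attributes $w_1,\dots,w_h$. Every agent ranks them first, in this order, and then follows its old model. Since $h\ge2(s-1)$, the number $2^{h-1}/s$ is an even integer. We ask whether every agent can obtain score at least $2^hb/s$.

There are $N_i=2^{2h-i-1}T^2$ unordered pairs whose first difference is at $w_i$. For an order $O'$ of the new domain, let $d_i$ be the number of these pairs ordered with the value 1 first, minus the number ordered with 0 first. The score of an agent is the sum of its old scores on the $2^h$ copies of $\Omega$, plus $\sum_i\pm d_i$, with signs given by its preferences on the $w_i$.

(⇒) Let $O$ satisfy the system, and let $f_a$ be the score of agent $a$. For each nonleader put
$$t_a=2^{h-1}(b/s-f_a).$$
This is an even integer, and $|t_a|\le2^{h-1}T^2\le N_i$ for every $i$.

Order each copy of $\Omega$ by $O$. For $i=h,\dots,1$ and each assignment to $w_1,\dots,w_{i-1}$, merge the list with $w_i=0$ and the list with $w_i=1$, preserving the order within each. One can pass from either concatenation of two lists to the other by adjacent swaps, each of which changes $d_i$ by 2. As $N_i$ is even, $d_i$ can be made any even integer in $[-N_i,N_i]$. Later merges do not alter it.

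Give $d_i$ the value $t_a$ at the attribute of $p^a$ and the value $-t_a$ at the attribute of $r^a$. This transfers $2t_a$ from the leader of $a$ to $a$ and affects nobody else. Every nonleader now has score exactly $2^hb/s$. Each group has total score at least $2^hb$, so the leaders also reach the threshold.

(⇐) If every agent reaches the threshold under $O'$, every group has score at least $2^hb$. The terms $\pm d_i$ cancel within each group. Hence the restriction of $O'$ to a uniformly random copy of $\Omega$ satisfies the system on average. □

**Theorem 1.** *KEMENY$_8$ is NEXP-complete, and so is EGAL$_l$ for every $l\ge8$. Hardness holds when all attributes but one are binary.*

*Proof.* (Membership) The domain has at most exponential size. Guess an order and count the satisfied comparisons.

(Hardness) We reduce from succinct 3-colorability, which is NEXP-complete [16]. The input is a circuit $E$ with $2r$ input bits. With $D=\{0,1\}^r$, the question is whether $D$ can be 3-colored so that distinct $a,a'$ with $E(a,a')=1$ receive different colors. Put $q=|D|$.

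*A local test.* Construct a polynomial-size CNF formula with four kinds of variables:

- *row variables*, encoding an address $a\in D$ and a color $c$;
- *column variables*, encoding an address $a'\in D$ and a color $c'$;
- two *flags* $\delta,\delta'$;
- auxiliary variables for gates.

An assignment to the first three kinds must extend to a satisfying assignment exactly when the following hold. Both colors are legal. Each flag is true if and only if $a=a'$. If $a=a'$, then $c=c'$. If $a\ne a'$ and $E(a,a')=1$, then $c\ne c'$.

Form the usual graph $F$ of this formula. It has adjacent vertices $z,\neg z$ for each variable. It also has a clique for each clause, with one vertex per literal, and each such vertex is joined to the variable vertex of the complementary literal. Let $\kappa$ be the number of variables plus the number of clauses. Independent sets have size at most $\kappa$. Those of size $\kappa$ choose one of $z,\neg z$ for every variable, and the assignments so obtained are exactly the satisfying ones.

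For $J\subseteq V(F)$ define
$$d(J)=\kappa-|J|+2e_F(J).$$
Deleting one endpoint of each edge in $J$ shows that $|J|-e_F(J)\le\kappa$. Thus $d(J)\ge e_F(J)\ge0$, and $d(J)=0$ exactly when $J$ is independent of size $\kappa$.

*A grid of tests.* Call the elements $(x,y)\in D^2$ *cells*. A *row* fixes $x$, a *column* fixes $y$, and a *line* is a row or a column. Let $P$ be the matching consisting of $\{\delta,\delta'\}$ and the pairs $\{z,\neg z\}$ for row variables $z$. Define $Q$ likewise for column variables. The multigraph $H$ on $V=V(F)\times D^2$ has the following edges:

- six copies of every edge of $F$ within every cell;
- for each $\{z,z'\}\in P$ and each row, an edge between every copy of $z$ and every copy of $z'$ in that row, including copies in the same cell;
- the corresponding edges for $Q$ and each column.

Give the copies of $\delta$ and $\delta'$ weight $p(v)=5$, and give all other vertices weight 3.

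For $I\subseteq V$, let $I_{xy}$ be its part in cell $(x,y)$, and let $n_\ell(z)$ count its copies of $z$ on the line $\ell$. Put $\mathcal E(I)=e_H(I)-p(I)+3\kappa q^2+2q$. Expanding gives
$$\mathcal E(I)=3\sum_{x,y}d(I_{xy})+\sum_\ell\Big[(n_\ell(\delta)-1)(n_\ell(\delta')-1)+\sum_z n_\ell(z)\,n_\ell(\neg z)\Big],\tag{2}$$
where $z$ ranges over row variables if $\ell$ is a row and over column variables otherwise. We claim that a proper coloring exists if and only if $\mathcal E(I)\le0$ for some $I$.

(⇒) In cell $(x,y)$, choose an independent set of size $\kappa$ that encodes the addresses $x,y$ and their colors. Every term of (2) vanishes.

(⇐) Nonnegative integers satisfy $(f-1)(f'-1)\ge-|f-f'|$. A cell with $d(I_{xy})=0$ contains both flags or neither, so $|n_\ell(\delta)-n_\ell(\delta')|$ is at most the sum of $d(I_{xy})$ along $\ell$. Each cell lies on two lines, and therefore $\mathcal E(I)\ge\sum_{x,y}d(I_{xy})$.

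If $\mathcal E(I)\le0$, it follows that every cell encodes a satisfying assignment. The two flag counts on each line are then equal. All terms of (2) are now nonnegative, and hence zero. Thus each row has a single row address and color, each column has a single column address and color, and each line has exactly one flagged cell.

If two rows had the same address, the column flagged in one would also be flagged in the other. So the $q$ rows carry all $q$ addresses, and the same holds for the columns. Give each address the color of its row. The local tests say that its column has the same color and that the coloring is proper. This proves the claim.

*From sets to orders.* Add to $\vec H$ a bundle of $p(v)$ arcs $v^1\to v^0$ for every $v$. By Proposition 1, the minimum number of backward arcs is $\min_I\,(e_H(I)+p(V)-p(I))$. So a coloring exists exactly when this minimum is at most
$$K=p(V)-3\kappa q^2-2q.$$

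Subdivide once each arc in the bundles and each arc arising from the first kind of edge of $H$. Call the result $G$. The minimum is unchanged. Indeed, a backward arc must have a backward half. Conversely, placing the new vertices immediately after their tails creates no additional backward arcs.

The vertex set of $G$ is $C\times D^2$ for a set $C$ of polynomial size. We view it as a combinatorial domain with one attribute ranging over $C$ and two blocks $X,Y$ of $r$ binary attributes.

*Eight agents.* The arcs of $G$ are described by four digraphs on $C$.

| Digraph | Arcs described | Coordinates that must agree | Importance order |
|---|---|---|---|
| $G_1$ | first halves of subdivided arcs | $x$ and $y$ | $X,Y,C$ |
| $G_2$ | second halves of subdivided arcs | $x$ and $y$ | $X,Y,C$ |
| $G_3$ | arcs arising from $P$ | $x$ | $X,C,Y$ |
| $G_4$ | arcs arising from $Q$ | $y$ | $Y,C,X$ |

Here $G_1$ is a disjoint union of out-stars, $G_2$ is a disjoint union of in-stars, and $G_3,G_4$ are matchings. For each $G_j$ we can therefore partition $C$ into sets $A_1,B_1,\dots,A_t,B_t$, some possibly empty, so that the arc set is $\bigcup_iA_i\times B_i$. As in [3], take the two value orders
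$$A_1B_1A_2B_2\cdots A_tB_t\qquad\text{and}\qquad A_tB_t\cdots A_2B_2A_1B_1,$$
with every set internally reversed in the second. They agree exactly on the arcs of $G_j$.

For each $j$, create a couple with these value orders on $C$, the importance order shown in the table, and all binary attributes silent. The eight agents have total margin $2M_G$. By (1), they can obtain total score at least $2(|G|-2K)$ exactly when a coloring exists. The threshold is computable in polynomial time, since
$$|G|=q^2(|G_1|+|G_2|)+q^3(|G_3|+|G_4|).$$
This proves hardness of KEMENY$_8$.

Now regard the eight agents as a system with one group. Such a system is satisfiable whenever it is satisfiable on average, so Proposition 2 gives hardness of EGAL$_8$. Duplicating an agent gives the result for larger $l$. □

## 4 COMPLEXITY OVER BINARY ATTRIBUTES

The preceding reduction stores its input in the value orders of one large attribute. With binary attributes we need another place to store it. We use a fixed set of rules that simulates a machine, and we supply the input through two numerical targets. At the end, the targets are absorbed into the agents' preferred values.

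Throughout this section, fix a language $L\in\mathrm{NTIME}(2^{O(|w|)})$. Constants may depend on $L$. For a word $w$, let $u$ be the integer with binary expansion $1w$.

There is a one-tape nondeterministic machine $\mathcal M$ that accepts the unary word $1^u$ exactly when $w\in L$, and that then does so within $2^{O(|w|)}$ steps. We assume that it never moves left of its first cell, and that once it accepts it remains in the accepting state without moving. Choose $r=O(|w|+1)$ so that $q=2^r$ is at least $u+2$ plus this time bound, and put $D=\{0,1\}^r$.

A *board* consists of two permutations $\sigma,\tau$ of $D$ and a symbol in each cell of $D^2$. The right neighbor of $(x,y)$ is $(\sigma x,y)$, and its upper neighbor is $(x,\tau y)$. Thus a board is a disjoint union of tori. In this section, a *row* is a cycle of right neighbors.

A symbol has three bits, called *floor*, *shade* and *wall*, and a tape letter. It may also record a transition of $\mathcal M$ that reads this letter. A recorded transition indicates the presence of a head, its state and its next move. An *input cell* is a shaded floor cell. A *corner* is an input cell whose left neighbor is not an input cell. A board is *valid* if it obeys these rules.

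1. Horizontal neighbors have the same floor bit. There is at most one corner.
2. A nonfloor cell is shaded exactly when the cell below it and that cell's right neighbor are both shaded. The cell below a floor cell is not shaded.
3. On the floor, input cells hold the letter 1 and other cells hold blanks. A floor cell has the wall bit, and likewise a head, exactly when it is a corner. This head is in the initial state.
4. A nonfloor cell copies the wall bit from below. Its letter, the presence of a head, and the state of that head result from executing the transitions in the three nearest cells of the row below. Two heads may not enter one cell, and no head may move right into a wall cell.
5. A head immediately below a floor cell is in the accepting state.

**Proposition 3.** *Let a valid board have $U$ input cells and $W$ shaded cells. Then $W\ge U(U+1)/2$, and if $U=u$ then $w\in L$. Conversely, if $w\in L$, there is a valid board with $U=u$ and $W=u(u+1)/2$.*

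*Proof.* Assume $U>0$. Moving upward from a floor row always leads to a floor row, because $\tau$ is a permutation. If a row consisted entirely of input cells, every row from it until just below the next floor row would be entirely shaded. This contradicts rule 2. Hence every input cell belongs to a run that begins at a corner, and there is exactly one such run.

By rule 2 and induction on $i=0,\dots,U-1$, the row $i$ steps above this run has at least $U-i$ consecutive shaded cells, and the next row is not a floor row. In particular these $U$ rows are distinct. This gives $W\ge U(U+1)/2$.

Read from the corner, its row is the initial configuration of $\mathcal M$ on $1^U$, restricted to a finite prefix of the tape. The wall prevents the head from wrapping around. The rows above it, up to but excluding the next floor row, are therefore successive configurations. The last configuration is accepting by rule 5. So $U=u$ implies $w\in L$.

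For the converse, identify $D$ with $\mathbb Z_q$ and let both permutations add 1. Use a single floor row with $u$ consecutive input cells, shade the triangle generated by rule 2, and write an accepting computation upward. The choice of $q$ leaves room for both. □

Every rule except the uniqueness of the corner is a condition on $3\times3$ windows. Let $\Lambda$ be the fixed set of permitted windows, which we call *labels*. Let $R_\sigma$ and $R_\tau$ consist of the ordered pairs of labels that overlap correctly after a step right and a step up, respectively. A label is an input, shaded or corner label according to its central cell.

Steps right and up commute. So if all neighboring labels overlap correctly, each label is the actual window of central symbols around its cell. A valid board is therefore the same as a choice of $\sigma,\tau$ and a labeling of $D^2$ that respects $R_\sigma,R_\tau$ and has at most one cell with a corner label.

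We next express these requirements using only tests of whether two alternatives agree on an attribute. Put $\Gamma=\{0,1,2,3,4\}\times\Lambda$. A *record* is a tuple
$$(x,y,x',y',c)\in V=D^4\times\{0,1\}^\Gamma.$$
Its *cell* is $(x,y)$ and its *code* is $c$. Its *fields* are $x,y,x',y'$ and the individual bits of $c$. The number of fields does not depend on $w$.

Consider distinct records $(x,y,x',y',c)$ and $(\bar x,\bar y,\bar x',\bar y',\bar c)$. Call them *aligned* if
$$x=\bar x\iff x'=\bar x'\qquad\text{and}\qquad y=\bar y\iff y'=\bar y'.$$
They are *compatible* in exactly the following two cases.

**(A)** Their codes are equal, their cells differ, and they are aligned.

**(B)** Their codes differ in exactly two positions $(i,\lambda),(j,\mu)$, named so that $i\le j$, and all of the following hold.

- If their cells are equal, then $i\ne j$ and $\lambda=\mu$.
- If $i=j$, then they are aligned.
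- If $(i,j)=(0,1)$, $x'=\bar x'$ and $y=\bar y$, then $(\lambda,\mu)\in R_\sigma$.
- If $(i,j)=(0,1)$, $x=\bar x$ and $y'=\bar y'$, then $(\lambda,\mu)\in R_\tau$.
- If $(i,j)=(0,1)$ and both $\lambda,\mu$ are corner labels, then their cells are equal.

Let $H_0$ be the graph on $V$ that joins distinct incompatible records. Let $H_1$ join two records in the same cell whose codes differ exactly at $(0,\lambda)$ and $(1,\lambda)$ for a *noninput* label $\lambda$. Define $H_2$ in the same way for *shaded* labels. In all three graphs, adjacency is a fixed function of the set of fields on which the records agree.

**Proposition 4.** *Independent sets of $H_0$ have size at most $5q^2$. Each independent set $I$ of that size yields a valid board with*
$$e_{H_1}(I)=q^2-U,\qquad e_{H_2}(I)=W.\tag{3}$$
*Conversely, each valid board yields an independent set of size $5q^2$ satisfying (3).*

*Proof.* (⇒) Let $I$ be independent with $|I|\ge5q^2$. Some cell has at least five records, so at least five distinct codes occur in $I$. Any two distinct codes in $I$ are at Hamming distance 2.

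Subtract one of these codes from the others, modulo 2. The results are at least four pairwise intersecting two-element subsets of $\Gamma$. They have a common element, since a pairwise intersecting family of two-element sets without one is a triangle. Consequently there is a vector $c_0$ at distance 1 from every code in $I$.

If the code of a record differs from $c_0$ at $(i,\lambda)$, say that the record has *slot* $i$ and label $\lambda$. Compatibility forces the records in one cell to have distinct slots and a common label. Thus $|I|=5q^2$, and every cell has a label and one record in each slot.

Records in the same slot are aligned. Hence in slot $i$ we have $x'=\phi_i(x)$ and $y'=\psi_i(y)$ for permutations $\phi_i,\psi_i$ of $D$. Put
$$\sigma=\phi_1^{-1}\phi_0,\qquad\tau=\psi_1^{-1}\psi_0.$$
The slot-0 record of $(x,y)$ and the slot-1 record of $(\sigma x,y)$ agree on the fields $x'$ and $y$. Their labels therefore lie in $R_\sigma$. The vertical case is the same, and the last condition in (B) allows at most one corner. We have obtained a valid board. In each cell, only the records in slots 0 and 1 can be adjacent in $H_1$ or $H_2$, which gives (3).

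(⇐) Given a valid board, take $\phi_0=\sigma$ and $\psi_0=\tau$, and let all other $\phi_i,\psi_i$ be the identity. For each cell $(x,y)$ with label $\lambda$, take the five records $(x,y,\phi_i(x),\psi_i(y),e_{(i,\lambda)})$, where $e_\gamma$ is the unit vector at $\gamma$. Records in one slot are aligned, and records in one cell have distinct slots and the same label. The remaining conditions of (B) restate the validity of the board. So these records are pairwise compatible, and (3) holds as before. □

Proposition 2 recovers only a distribution over orders, so controlling the number of input cells on average would not be enough. The shaded triangle also controls its variance.

**Proposition 5.** *There is a power of two $s\ge8$, depending only on $L$, with the following property. From $w$ one can construct in polynomial time a system with four groups of size $s-4$, with $O(|w|+1)$ binary attributes and targets of $O(|w|+1)$ bits. If $w\in L$, the system is satisfiable. If it is satisfiable on average, then $w\in L$.*

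*Proof.* The domain is $V\times\{0,1\}$, and we call its last attribute $o$. Consider these conditions on an order $O$:
$$|I(O)|\ge5q^2,\qquad \mathrm{back}(\vec H_0,O)\le0,$$
$$\mathrm{back}(\vec H_1,O)\le q^2-u,\qquad \mathrm{back}(\vec H_2,O)\le u(u+1)/2.$$

(⇒) If $w\in L$, Propositions 3, 4 and 1 give an order that meets all four.

(⇐) Suppose a random order meets them in expectation. By the second condition and Proposition 1, $I(O)$ is independent in $H_0$ with probability 1. By the first condition and Proposition 4, its size is $5q^2$ with probability 1. It therefore yields a random valid board.

The last two conditions, with Proposition 1 and (3), give $\mathbb E[U]\ge u$ and $2\,\mathbb E[W]\le u(u+1)$. By Proposition 3,
$$\mathbb E[(U-u)^2]=\mathbb E[U(U+1)]-(2u+1)\mathbb E[U]+u^2\le u(u+1)-(2u+1)u+u^2=0.$$
Thus $U=u$ with probability 1, and $w\in L$.

It remains to express each condition by a group of agents. The first condition bounds the number of backward arcs in the digraph with arcs $v^1\to v^0$. So all four have the form $\mathrm{back}(G,O)\le K$. In each case
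$$M_G(\alpha,\beta)=(\alpha_o-\beta_o)\,g(A),$$
where $A$ is the set of fields on which the two records agree and $g$ is an integer-valued function independent of $w$. Möbius inversion gives fixed integers $g_S$ with $g(A)=\sum_{S\subseteq A}g_S$.

For a set $S$ of fields, consider a couple that ranks the attributes in $S$ first, then $o$, then the rest. Make every attribute except $o$ silent. The margin of this couple is
$$\pm2(\alpha_o-\beta_o)\,\mathbf 1[S\subseteq A],$$
with the sign determined by its preferred value of $o$. Take $|g_S|$ such couples, with the sign of $g_S$, for every $S$. The resulting group has constant size and margin $2M_G$.

By (1), the required target is $2(|G|-2K)$. It is computable in polynomial time, because the number of pairs of records with any given agreement set is a product over the fields. Finally, pad the groups to a common size $s-4$ with couples in which every attribute is silent. □

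The four targets differ, while Proposition 2 needs them to be equal. We make up each difference by writing it in binary into the preferred values of four more agents.

**Proposition 6.** *Suppose that a system has $N$ binary attributes, even group size, and targets of $O(N)$ bits. In polynomial time one can construct a system with $O(N)$ binary attributes, four more agents per group, and equal targets. If the old system is satisfiable, so is the new one. If the new system is satisfiable on average, so is the old one.*

*Proof.* Let group $j$ have margin $M_j$ and target $b_j$, and put $b=\max_jb_j$. Choose the least $m\ge2N$ with $b-b_j<2^m$ for every $j$. Add a block $Y$ of $m$ binary attributes and a block $Z$ of $N$ binary attributes, each with a fixed internal importance order. Put $N'=m+2N$ and $T=2^{N'}$. The common target will be $Tb$.

Each old agent ranks $Y$ first, then its old attributes, then $Z$. In each group, half of these agents prefer 1 on all new attributes and half prefer 0.

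An order $O'$ of the new domain defines a random order $O$ of the old domain. Choose $y$ uniformly, choose $z_\alpha$ uniformly and independently for every old alternative $\alpha$, and restrict $O'$ to the alternatives $(y,\alpha,z_\alpha)$. Comparisons decided on $Y$ or $Z$ cancel among the old members of a group. Their total score under $O'$ is therefore
$$2^m4^N\,\mathbb E\langle M_j,O\rangle=T\,\mathbb E\langle M_j,O\rangle.$$

Write $b-b_j=\sum_{i\in B_j}2^{N'-i}$ with $B_j\subseteq\{1,\dots,N'\}$. Add two couples to group $j$. The first ranks $Y$ before all other attributes, and both of its members prefer 1 in the importance positions $i\in B_j$ with $i\le m$. The second ranks $Y$ last, and both of its members prefer 1 in the positions $i\in B_j$ with $i>m$. Since $m\ge2N$, all of these positions hold attributes of $Y$. Every other attribute is silent.

Exactly $2^{2N'-i-1}$ unordered pairs first differ in position $i$ of an importance order. Position $i\in B_j$ thus contributes at most $T2^{N'-i}$ to its couple's score. This maximum is attained whenever $O'$ first compares alternatives lexicographically on $Y$, preferring 1. The score of the enlarged group is consequently at most
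$$T\big(\mathbb E\langle M_j,O\rangle+b-b_j\big),\tag{4}$$
with equality for all such orders $O'$.

(⇒) Given an order satisfying the old system, compare new alternatives first on $Y$ in this way, then by the given order, and then on $Z$. Equality holds in (4), and every group reaches $Tb$.

(⇐) Suppose a random $O'$ gives each group expected score at least $Tb$. Averaging (4) over $O'$ shows that the induced random order has $\mathbb E\langle M_j,O\rangle\ge b_j$ for every $j$. □

**Theorem 2.** *There are constants $l_0$ and $c>0$ such that, for every fixed $l\ge l_0$, EGAL$_l$ over $n$ binary attributes is NEXP-complete. It can be decided in nondeterministic time $2^{O(n)}$, but not in nondeterministic time $O(2^{cn})$.*

*Proof.* (Membership) Guess an order of the $2^n$ alternatives and count.

(Hardness) Apply Propositions 5, 6 and 2 in turn. If $w\in L$, both intermediate systems are satisfiable and the final answer is yes. If the final answer is yes, both systems are satisfiable on average, and so $w\in L$. This is a polynomial-time reduction from $L$ to EGAL$_{4s}$ that uses $n\le C(|w|+1)$ binary attributes, for a constant $C$.

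The class $\mathrm{NTIME}(2^{O(|w|)})$ contains an NEXP-complete language, by padding. By the nondeterministic time hierarchy theorem [18], it also contains a language outside $\mathrm{NTIME}(2^{|w|})$. Let $L$ be the union of these two languages, distinguished by a leading bit, and put $l_0=4s$. Then EGAL$_{l_0}$ is NEXP-hard over binary attributes.

With $c=1/(2C)$, a nondeterministic algorithm running in time $O(2^{cn})$ would put $L$ in $\mathrm{NTIME}(2^{|w|})$, a contradiction. Duplicating agents extends both statements to $l>l_0$. □

## 5 CONSEQUENCES AND DISCUSSION

A hard optimization problem can still have short optimal solutions, which a heuristic search might find. Theorem 2 speaks against this possibility as well.

Consider any representation language in which an expression $e$ defines a relation $\succ_e$, and in which $\alpha\succ_e\beta$ can be decided in polynomial space. This covers RPFs, lexicographic preference trees, Boolean circuits and CP-nets [4]. We allow $\succ_e$ to be a strict partial order and count its satisfied comparisons as before.

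**Proposition 7.** *Suppose that, for such a language and some polynomial $p$, every profile of $l_0$ LPMs over $n$ binary attributes has an expression of length at most $p(n)$ that defines a strict partial order of optimal egalitarian welfare. Then PSPACE = NEXP.*

*Proof.* Enumerate the expressions of length at most $p(n)$. For each, check irreflexivity and transitivity, and count the satisfied comparisons of every agent. All of this takes polynomial space. Accept if some expression passes the checks and reaches $k$ for all agents.

A strict partial order extends to a linear order without losing satisfied comparisons, so acceptance is correct. By hypothesis, every yes-instance is accepted. The conclusion follows from Theorem 2. □

Our reductions distinguish between proportions of satisfied comparisons that may be exponentially close. A routine truncation argument shows that Theorem 2 and Proposition 7 cannot be strengthened to a constant additive gap.

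**Proposition 8.** *Fix positive integers $l$ and $t$. Given $l$ LPMs over binary attributes, one can find in polynomial time an RPF on at most $(l+2)t$ attributes whose egalitarian welfare, as a proportion of all comparisons, is within $4\cdot2^{-t}$ of the optimum.*

*Proof.* If $n\le(l+2)t$, use exhaustive search. Otherwise let $J$ be the union of the agents' $t$ most important attributes, and let $J'$ consist of $2t$ other attributes.

For a rank function $g:\Omega\to\{1,\dots,2^t\}$, let $P_a(g)$ be the probability that two independent uniform alternatives differ on one of agent $a$'s first $t$ attributes and are strictly ordered by $g$ as they are by $a$. This is a lower bound on the proportion of $a$'s comparisons that $g$ satisfies. It depends only on the joint distribution of $(\alpha|_J,g(\alpha))$ for uniform $\alpha$.

Let $\rho$ be the optimal proportion. Cut an optimal order into $2^t$ equal consecutive blocks, and let $g$ give the block number. Two random alternatives coincide, lie in the same block, or agree on the first $t$ attributes of $a$ with probability at most $2^{-t}$ each. Hence $P_a(g)\ge\rho-3\cdot2^{-t}$.

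For each assignment to $J$, round the conditional distribution of $g$ to multiples of $2^{-2t}$, at a cost of at most $2^{-t-1}$ in total variation. The attributes in $J'$ can realize the rounded distribution. This gives a function $g'$ of the attributes in $J\cup J'$ with $P_a(g')\ge\rho-4\cdot2^{-t}$ for every $a$.

There are only constantly many rank functions on these attributes. Choose one that maximizes $\min_aP_a$, and write each of its rank classes in disjunctive normal form. □

## 6 RELATED WORKS

The closest work is that of Huelsman and Truszczyński [5], from which we take the objective, the preference languages and the question of concise aggregation. Their NP-completeness result concerns explicitly listed examples.

For explicitly listed rankings, Kemeny aggregation is NP-hard [1], even with four voters [3]. Biedl, Brandenburg and Deng [2] proved hardness of the egalitarian version. Peters [17] and Madarasi [13] recently established Kemeny hardness for three voters, and Madarasi also did so for the egalitarian version. These results give NP-hardness for LPMs with one large attribute. The threshold problems they treat belong to NP, and their optimal rankings are no longer than the input.

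Lang, Mengin and Xia [8] and Liu and Truszczyński [11] study voting with conditionally lexicographic preferences. They determine winners under voting rules, whereas we optimize an entire ranking. Lukasiewicz and Malizia [12] classify Pareto and majority voting problems for CP-nets. Maly [14] proves NEXP-completeness for a different ranking problem, in which a family of sets is given by a circuit. We know of no earlier NEXP-hardness result or unconditional exponential time bound for aggregating lexicographic preferences.

Several ingredients of our proofs are borrowed. Cancellation between opposite voters goes back to McGarvey [15], vertex splitting to Karp [7], and the realization of subdivided arcs by four voters to Dwork et al. [3]. Attaching binary addresses to otherwise anonymous elements is familiar from lower bounds for fragments of first-order logic [9]. The use of fixed rules over a growing set to capture nondeterministic exponential time recalls the work of Jones and Selman on spectra [6]. Our construction of tori from permutations follows an idea in Li's undecidability proof for network coding with some fixed alphabet sizes [10].

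Earlier conversions from sum objectives to egalitarian objectives use several copies of an election with the voters permuted [2, 13]. An LPM cannot change its preferences from one copy to another, which is why we use the transfers of Proposition 2.

## 7 CONCLUSION

Replacing sampled comparisons by the agents' complete lexicographic preferences raises the complexity of exact egalitarian aggregation from NP-complete to NEXP-complete. This happens with eight agents when one attribute is large, and with a fixed number of agents when all attributes are binary. Unless PSPACE = NEXP, an aggregation method with polynomial-size output and a polynomial-space dominance test must sometimes return a suboptimal consensus, however long it searches.

We have not tried to optimize $l_0$, and our proof makes it very large. The least number of agents needed for either theorem remains open. In particular, our results do not cover the five-agent setting of the experiments in [5]. We also leave open whether Kemeny aggregation is NEXP-complete for a fixed number of LPMs over binary attributes.
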